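# The Number of Additional Variables in Exact Liftings of Nonconvex Problems with a Quadratic Matrix Inequality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Semidefinite liftings of a compact set in $\mathbb R^n$ given by quadratic or polynomial matrix inequalities are studied, with no restriction on the size of the matrices. Suppose that a linear objective has $k$ global minimizers, each satisfying Robinson's constraint qualification and the strong second-order sufficient condition. A lifting with $(k-1)(n+1)+1$ additional variables is constructed that is exact for all nearby objectives, whatever the number and the degree of the constraints. The additional variables represent polynomials of degree at most $2k$, and this degree cannot be lowered in general. Conversely, if $4\le k\le n/2$ and the minimizers are smooth, positively curved boundary points with generic third-order data, then every lifting that is exact for all nearby objectives has at least $kn/100$ additional variables. If every nonzero linear objective has at most $n$ minimizers, all satisfying the two conditions above, then the convex hull has a semidefinite representation with $O(n^2)$ variables. This order is optimal.

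**Keywords:** quadratic matrix inequality; exact relaxation; semidefinite representation; convex hull; Hermitian sums of squares

## 1. Introduction

This paper deals with the family of nonconvex problems

$$v(q)=\min_{x\in S}\ q^Tx,\qquad S=\{x\in\mathbb R^n:\ G(x)\succeq0,\ e(x)=0\},\tag{1}$$

where $G$ is a symmetric matrix of polynomials, $e$ is a vector of polynomials, and $S$ is nonempty and compact. Quadratic programming with a quadratic matrix inequality (QMI) constraint is the case of degree two. Its conic constraints become diagonal blocks of $G$ or equations, and a quadratic objective costs one more variable and one more equation.

Liu, Yang and Yu [1] approach that case by introducing a matrix $Y$ of additional variables for $xx^T$ and penalizing $\operatorname{tr}(Y)-x^Tx$. They solve a sequence of semidefinite programs over one lifted set, and prove that the cluster points are KKT points of the penalized problem. Exactness of the penalty is not established. It is natural to ask whether the lifted set can be chosen so that a single semidefinite program gives the global optimum, and which additional variables this requires.

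A *lifting* of $S$ with $r$ additional variables is a set

$$C=\{(x,y)\in\mathbb R^n\times\mathbb R^r:\ L(x,y)\succeq0\}$$

whose projection contains $S$, where $L$ is an affine symmetric matrix function of any size. It is *exact* at $q$ if $\inf_C q^Tx=v(q)$. It has *degree at most* $D$ if there is a polynomial map $y(x)$ of degree at most $D$ with $(x,y(x))\in C$ for all $x\in S$. The lifting in [1] has degree two. Exactness at one $q$ can be forced by one linear cut, so the meaningful requirement is exactness on an open set of objectives.

Conditions for a given quadratic lifting, with or without a penalty, to return a feasible or optimal point can be found in [2–4]. Nie [5] proved finite convergence of the moment hierarchy under standard optimality conditions. Helton and Nie [6] obtained semidefinite representations of convex hulls under curvature assumptions; see [7,8] for refinements. Some assumption is necessary [9]. In these constructions, the number of variables depends on the data through degree bounds or finite covers. Recently, Kummer and Netzer [10] showed that the cones of strictly hyperbolic polynomials need no additional variables. Their sets are convex, and each supporting hyperplane touches a base of the cone at one point.

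Most lower bounds for liftings concern the size of the matrix or of its blocks [11,12]. For a union of $k$ convex sets, the disjunctive formulation of Balas [13] uses about $kn$ variables. Conforti, Di Summa and Faenza [14] proved that order $n$ additional variables are needed for two polytopes, provided that the formulation is linear and of polynomial size.

Our purpose is to show that, when size is unrestricted, the cost of exactness is governed by the number $k$ of global minimizers. Assuming that the minimizers are regular (Definition 1), we prove the following.

- Near a given objective, $(k-1)(n+1)+1$ additional variables of degree at most $2k$ suffice (Theorem 1).
- If every nonzero objective has at most $k$ minimizers, then $\operatorname{conv}S$ is the projection of a lifting with $(k+n-1)(n+2)$ variables in total (Theorem 2).
- For $4\le k\le n/2$ and generic smooth, positively curved contacts, at least $kn/100$ additional variables are needed, whatever they represent (Theorem 3).
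- The degree $2k$ is optimal (Theorem 4). Thus a redundant QMI makes the lifting of [1] exact when $k=1$, but this can be impossible when $k=2$.

The upper bounds are existence results. They use knowledge of the minimizers and give no bound on the size of $L$.

Section 2 contains the construction, and Section 3 the lower bounds and examples. The word minimizer means global minimizer unless stated otherwise. Table 1 collects the notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $A\bullet B$ | $\operatorname{tr}(AB)$ |
| $A^*$, $A^\dagger$ | Conjugate transpose and pseudoinverse of $A$ |
| $A\otimes B$ | Kronecker product |
| $\mathcal C(P)$ | The cone of polynomials $\Gamma\bullet P(x)$ with constant $\Gamma\succeq0$ |
| $x=(s,u)$ | The first coordinate of $x$ and the other $n-1$ coordinates |
| $U_k$ | The real span of $s^a$ for $0\le a<2k$ and $s^au_i$ for $0\le a<k$ |
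| $V_k$ | $U_k+\mathbb R\,(s^{2k}+u^Tu)$, a space of dimension $k(n+1)+1$ |

## 2. The Construction of Exact Liftings

We look for a symmetric matrix $P(x)$ with entries in $V_k$ such that

$$P(x)\succeq0\ \text{ on } S,\qquad q^Tx-v(q)\in\mathcal C(P).\tag{2}$$

Let $1,x_1,\dots,x_n,y_1(x),\dots,y_r(x)$ be a basis of $V_k$, and write $P(x)=L(x,y(x))$. By linear independence, (2) gives $q^Tx-v(q)=\Gamma\bullet L(x,y)$ for all $(x,y)$. Hence $L$ defines a lifting that is exact at $q$.

The idea is to interpolate the Lagrangian at $k$ moving complex points and their conjugates. The interpolant is a Hermitian polynomial in the parameters. After a correction, its coefficient matrix will be $P$.

We call $(\Lambda,\lambda)$ a *multiplier* for $q$ at $w\in S$ if

$$\Lambda\succeq0,\qquad \Lambda G(w)=0,\qquad q=\nabla(\Lambda\bullet G+\lambda^Te)(w).$$

Write $G_h=G'(w)h$, and let $\Pi$ be the orthogonal projector onto $\ker G(w)$.

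**Definition 1.** *A minimizer $w$ of (1) is regular if the following conditions hold.*

*(R1) The matrix $e'(w)$ has full row rank, and $G(w)+G_h\succ0$ for some $h\in\ker e'(w)$.*

*(R2) For every multiplier and every $h\ne0$ with $e'(w)h=0$ and $\Pi G_h\Lambda=0$,*

$$-h^T\nabla^2(\Lambda\bullet G+\lambda^Te)(w)h+2\Lambda\bullet\big(G_hG(w)^\dagger G_h\big)>0.\tag{3}$$

These are Robinson's constraint qualification and the strong second-order sufficient condition [15], required here for each multiplier. Strict complementarity is not assumed. For one scalar inequality and $q\neq0$, they say that the gradient is nonzero and the boundary is positively curved at $w$.

We repeatedly use Finsler's lemma: if $K\succeq0$ and $H$ is positive definite on $\ker K$, then $H+\rho K\succ0$ for large $\rho$. Two functions *agree to first order* at a point if their values and gradients coincide there.

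Fix $j\ge1$. Let $z\in\mathbb C^{jn}$ list the free coefficients of a monic polynomial $p(s)$ of degree $j$ and of a vector $\gamma(s)$ of $n-1$ polynomials of degree less than $j$. Put

$$\phi_z(x)=\big(p(s),\ u-\gamma(s)\big)\in\mathbb C^n.$$

This vector is affine in $z$. Real points $w_1,\dots,w_j$ with distinct first coordinates form the zero set of $\phi_z$ for a unique $z=z(w)$. This parameter is real and continuous in $w$, and the Jacobians $\phi_z'(w_i)$ are invertible.

**Lemma 1.** *Every real polynomial $g$ can be written, for $x\in\mathbb R^n$, as*

$$g(x)=\kappa_z[g](x)+\phi_z(x)^*R_z[g](x)\,\phi_z(x),\tag{4}$$

*where $\kappa_z[g]\in U_j$ and $R_z[g]$ is Hermitian. Both are linear in $g$ and polynomial in $(z,\bar z,x)$, and $R_z[g]$ is real for real $z$. If $z=z(w)$, then $\kappa_z[g]$ is the only element of $U_j$ that agrees with $g$ to first order at $w_1,\dots,w_j$.*

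**Proof.** It suffices to treat monomials and extend linearly. Work in $\mathbb R[z,\bar z,x]$ modulo the entries of $\bar\phi_z\phi_z^T$. The products $(u_a-\bar\gamma_a)(u_b-\gamma_b)$ reduce $g$ to the form $A(s)+B(s)^Tu$. The products $\bar p\,(u_b-\gamma_b)$ then reduce the degree of $B$ below $j$. Finally, $\bar pp$ reduces the degree of $A$ below $2j$. All divisors are monic, so no denominators appear. Taking the real part of the remainder and the Hermitian part of the matrix of quotients gives (4).

For $z=z(w)$, the last term of (4) and its gradient vanish at each $w_i$. Suppose that $A+B^Tu\in U_j$ has the same property. Then $B$ has $j$ roots, so $B=0$. Then $A$ has $j$ double roots, so $A=0$. □

Let $\mathcal H_D$ be the space of functions on the unit sphere of $\mathbb C^M$ given by polynomials that are homogeneous of degree $D$ in $\zeta$ and of degree $D$ in $\bar\zeta$. These spaces increase with $D$, because $\zeta^*\zeta=1$. Let $m_N(\zeta)$ be the vector of monomials of degree $N$. For $N\ge D$, a real-valued $F\in\mathcal H_D$ has a *unique* expression

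$$F=m_N^*\,\mathbf M_N(F)\,m_N,$$

and the Hermitian matrix $\mathbf M_N(F)$ is linear in $F$.

The next lemma is a version, allowing zeros and parameters, of theorems of Quillen [16] and Catlin and D'Angelo [17]. Its correction step, and the use of $\mathbf M_N$ to avoid Gram matrix variables, appear in [10]. The averaging step is the polynomial kernel method; compare [18].

**Lemma 2.** *Let $X$ be compact. Let $H_x$ be a Hermitian matrix with entries in $\mathcal H_D$, and let $\Phi_x$ be a vector of holomorphic forms of a fixed degree $l$, both continuous in $x\in X$. Suppose that at every $(x,\zeta)$, either $H_x\succ0$ or $\Phi_x^*H_x\Phi_x>0$. Then there is an $N$ such that $\mathbf M_N(\Phi_x^*H_x\Phi_x)\succeq0$ for all $x\in X$.*

**Proof.** The matrix $K=(\Phi^*\Phi)I-\Phi\Phi^*$ is positive semidefinite and $K\Phi=0$. When $\Phi\ne0$, its kernel is $\mathbb C\Phi$. By Finsler's lemma, the open sets $\{H+\rho K\succ0\}$, which increase with $\rho$, cover all pairs $(x,\zeta)$. By compactness, one of them does. We may therefore assume that $H\succ0$ everywhere, after enlarging $D$.

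Define

$$(\mathcal B_NF)(\zeta)=c_N\int_{\|a\|=1}|a^*\zeta|^{2N}F(a)\,da,$$

with $c_N$ chosen so that $\mathcal B_N1=1$. This operator maps $\mathcal H_D$ into itself. Indeed, up to a constant the integral is a Gaussian expectation. For a monomial $F$, Wick's formula writes it as a sum of powers of $\zeta^*\zeta$ times monomials of bidegree $(i,i)$ with $i\le D$.

The kernels concentrate on the complex line through $\zeta$, so $\mathcal B_N$ tends to the identity on the finite-dimensional space $\mathcal H_D$. Thus, for large $N$, the matrix $\tilde H_x=\mathcal B_N^{-1}H_x$ is positive definite at all points. Now

$$\Phi_x^*H_x\Phi_x=c_N\int\big\|\tilde H_x(a)^{1/2}\Phi_x(\zeta)(a^*\zeta)^N\big\|^2da$$

is an integral of squared norms of holomorphic forms of degree $N+l$ in $\zeta$. Its matrix $\mathbf M_{N+l}$ is therefore positive semidefinite. □

**Lemma 3.** *Let $X\subset\mathbb R^n$ be compact, and let $\mathcal G$ be a symmetric polynomial matrix with $\mathcal G\succeq0$ on $X$. Let $w_1^0,\dots,w_j^0\in X$, $1\le j\le k$, have distinct first coordinates. Let $f_0$ be an affine function that is positive on the rest of $X$. Suppose that, for some $\Gamma_0\succeq0$, the polynomial $f_0-\Gamma_0\bullet\mathcal G$ has zero value, zero gradient and positive definite Hessian at each $w_i^0$.*

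*Then there are a symmetric matrix $P$ with entries in $V_k$, positive semidefinite on $X$, and a neighborhood of $(w^0,\Gamma_0)$ with the following property. If $(w,\Gamma)$ is in this neighborhood, $\Gamma\succeq0$, and an affine function $f$ agrees with $\Gamma\bullet\mathcal G$ to first order at $w_1,\dots,w_j$, then $f\in\mathcal C(P)$.*

**Proof.** *Step 1: parameters.* Replace $\mathcal G$ by $I\otimes\mathcal G$ and $\Gamma$ by the vector $\xi$ of stacked columns of $\Gamma^{1/2}$. Then $\Gamma\bullet\mathcal G$ becomes $g_\xi=\xi^*\mathcal G\xi$. We allow complex $\xi$, for which $g_\xi$ is still a real polynomial. Put $\theta=(z,\xi)$ and $\theta_0=(z_0,\xi_0)$, where $z_0=z(w^0)$. Abbreviate $\kappa_\theta=\kappa_z[g_\xi]$ and $R_\theta=R_z[g_\xi]$.

Choose a real $s_0$ that is not the first coordinate of a point of $X$, and set

$$E(x)=\operatorname{diag}\big((s-s_0)^{2(k-j)},\,I_{n-1}\big),\qquad \sigma_z=\phi_z^*E\phi_z.$$

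Then $E\succ0$ on $X$. Expanding shows that $\sigma_z-(s^{2k}+u^Tu)\in U_k$, so $\sigma_z\in V_k$.

*Step 2: the base point.* Lemma 1 gives $\kappa_{\theta_0}=f_0$, and hence

$$f_0-g_{\xi_0}=-\phi_{z_0}^TR_{\theta_0}\phi_{z_0}.$$

Take Hessians at $w_i^0$. Since $\phi_{z_0}'(w_i^0)$ is invertible, the real symmetric matrix $-R_{\theta_0}(w_i^0)$ is positive definite. Therefore, for small $\epsilon>0$,

$$-R_{\theta_0}-\epsilon E\succ0\ \text{ near each } w_i^0,\qquad f_0-\epsilon\sigma_{z_0}>0\ \text{ on } X\setminus\{w_1^0,\dots,w_j^0\}.\tag{5}$$

Near the $w_i^0$, the second inequality follows from the first and from $g_{\xi_0}\ge0$. Elsewhere it follows from compactness.

*Step 3: a Hermitian polynomial.* Write $\theta=\theta_0+\zeta'/\zeta_0$, where $\zeta=(\zeta_0,\zeta')$ is a complex unit vector. Then $\hat\phi=\zeta_0\phi_z$ and $\hat\xi=\zeta_0\xi$ are linear in $\zeta$. Let $D\ge1$ bound the degrees of $R_\theta$ in $\theta$ and in $\bar\theta$. For $\rho>0$, define

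$$H=-|\zeta_0|^{2D}(R_\theta+\epsilon E)+\rho\|\zeta'\|^2E,\qquad F=|\zeta_0|^{2D}\,\hat\xi^*\mathcal G\hat\xi+\hat\phi^*H\hat\phi.$$

The entries of $H$ extend to elements of $\mathcal H_D$. By (4), for $\zeta_0\ne0$,

$$F=|\zeta_0|^{2D+2}\Big(\kappa_\theta-\big(\epsilon-\rho\|\zeta'\|^2|\zeta_0|^{-2D}\big)\sigma_z\Big).\tag{6}$$

Thus $F$, as a function of $x$, belongs to $V_k$. By continuity this holds for all $\zeta$.

We claim that, for large $\rho$, at every $(x,\zeta)$ with $x\in X$ either $H\succ0$ or $F>0$. The set where this holds is open and increases with $\rho$. By (5), it contains all points with $\zeta'=0$. Each point with $\zeta'\ne0$ belongs to it for large $\rho$, because $E\succ0$. Compactness proves the claim.

Apply Lemma 2 to the matrix $\operatorname{diag}(I,\,I\otimes H)$ and the vector

$$\Phi=\big(\zeta_0^D\,\mathcal G(x)^{1/2}\hat\xi,\ \ \zeta^{\otimes D}\otimes\hat\phi\big).$$

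The associated scalar function is $F$. Hence, for some $N$, the matrix $P_1(x)=\operatorname{Re}\mathbf M_N(F)$ is positive semidefinite on $X$. Its entries belong to $V_k$, since $\mathbf M_N$ is linear. The matrix $P_2(x)=\operatorname{Re}\mathbf M_1(\hat\phi^*E\hat\phi)$ has the same two properties. Let $P=\operatorname{diag}(P_1,P_2)$.

*Step 4: certificates.* For real $\zeta$ with $\zeta_0\neq0$, both $F=m_N^TP_1m_N$ and $\sigma_z$ belong to $\mathcal C(P)$. For $\theta$ near $\theta_0$, the number $\epsilon-\rho\|\zeta'\|^2|\zeta_0|^{-2D}$ is positive. So (6) gives $\kappa_\theta\in\mathcal C(P)$ for all real $\theta$ near $\theta_0$. By Lemma 1, the function $f$ in the statement equals $\kappa_\theta$ for $\theta=(z(w),\xi)$. □

We next show that regular minimizers supply the data required by Lemma 3.

**Lemma 4.** *Let $w^0$ be a regular minimizer for $q_0$. Its set $\mathcal M$ of multipliers is nonempty and compact, and the following hold.*

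*(i) For each $m^0\in\mathcal M$, there are a symmetric polynomial matrix $\mathcal G$, positive semidefinite on $S$, and a continuous map $m=(\Lambda,\lambda)\mapsto\Gamma(m)\succeq0$, defined for $\Lambda\succeq0$, such that $g_m=\Gamma(m)\bullet\mathcal G$ satisfies $\nabla^2g_{m^0}(w^0)\prec0$. Moreover, $g_m(w)=0$ and $\nabla g_m(w)=q$ whenever $m$ is a multiplier for $q$ at $w$.*

*(ii) For $q$ near $q_0$, there are points $w(q)\in S$ with multipliers $m(q)$ such that $w(q)\to w^0$ and $\operatorname{dist}(m(q),\mathcal M)\to0$ as $q\to q_0$.*

*(iii) Some neighborhood of $w^0$ contains at most one minimizer for each $q$ near $q_0$.*

**Proof.** We use standard consequences of (R1); see [19]. Multipliers exist at all local minimizers near $w^0$. They stay bounded as $(q,w)\to(q_0,w^0)$, and their cluster points belong to the nonempty compact set $\mathcal M$.

(i) Choose $b>\|G(w^0)\|$ and put

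$$g_m=\Lambda\bullet G(I-G/b)^{2N}+\lambda^Te-Ne^Te.$$

This has the required form with

$$\mathcal G=\operatorname{diag}\big(G(I-G/b)^{2N},\ \operatorname{diag}(e),\ -\operatorname{diag}(e),\ -e^Te\big),$$

on splitting $\lambda$ into its positive and negative parts.

Let $\chi_N(t)=(1-(1-t/b)^{2N})/t$, a polynomial. Then $G(I-G/b)^{2N}=G-G\chi_N(G)G$. If $\Lambda G(w)=0$, then

$$\Lambda\bullet\big(G\chi_N(G)G\big)(w+h)=\Lambda\bullet G_h\chi_N(G(w))G_h+O(\|h\|^3).$$

This proves the statement about values and gradients.

As $N\to\infty$, we have $\chi_N(G(w^0))=(2N/b)\Pi+G(w^0)^\dagger+o(1)$. So, with $m^0=(\Lambda^0,\lambda^0)$, the number $-h^T\nabla^2g_{m^0}(w^0)h$ equals the left side of (3) plus

$$\frac{4N}{b}\big\|\Pi G_h(\Lambda^0)^{1/2}\big\|_F^2+2N\|e'(w^0)h\|^2+o(1)\|h\|^2.$$

By (R2) and Finsler's lemma, this quadratic form is positive definite for large $N$.

(ii) By (i), for $x\in S\setminus\{w^0\}$ near $w^0$,

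$$q_0^T(x-w^0)\ge q_0^T(x-w^0)-g_{m^0}(x)>0.$$

Let $w(q)$ minimize $q^Tx$ on the intersection of $S$ with a small closed ball around $w^0$. Then $w(q)\to w^0$. So $w(q)$ is a local minimizer on $S$ for $q$ near $q_0$, and the facts recalled above apply.

(iii) Suppose that $q_l\to q_0$ has minimizers $w_l\ne w_l'$, both tending to $w^0$. Along a subsequence, multipliers $m_l$ at $w_l$ tend to some $m^0\in\mathcal M$. Apply (i) to $m^0$. For large $l$, the function $q_l^T(x-w_l)-g_{m_l}(x)$ is strictly convex on a fixed ball around $w^0$, and has minimum zero at $w_l$. Hence $q_l^T(w_l'-w_l)>g_{m_l}(w_l')\ge0$, a contradiction. □

**Lemma 5.** *Let $X\subset S$ be compact. Suppose that $X$ contains exactly $j$ minimizers of (1) for $q_0$, where $1\le j\le k$, and that they are regular and have distinct first coordinates. Then there is a symmetric matrix $P$ with entries in $V_k$, positive semidefinite on $X$, such that $q^Tx-v(q)\in\mathcal C(P)$ for all $q$ near $q_0$.*

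**Proof.** Let $w_i^0$ be these minimizers and $\mathcal M_i$ their multiplier sets. Fix $m^0\in\prod_i\mathcal M_i$, and take $\mathcal G_i$ and $g_{i,m_i}$ from Lemma 4(i).

For $w$ near $w^0$, let $s_l$ be the first coordinate of $w_l$. Let $\beta_i(s)$ be the polynomial of degree less than $2j$ with $\beta_i(s_l)=\delta_{il}$ and $\beta_i'(s_l)=0$. For numbers $c_i\ge0$, put

$$g=\sum_{i=1}^j\beta_i(s)^2\,(c_i+g_{i,m_i}).$$

Then $g=\Gamma\bullet\mathcal G$, where $\Gamma\succeq0$ is continuous in $(w,c,m)$ and

$$\mathcal G=(s^{a+a'})_{0\le a,a'<2j}\otimes\operatorname{diag}(1,\mathcal G_1,\dots,\mathcal G_j).$$

At $w_i$, the function $g$ agrees with $c_i+g_{i,m_i}$ to first order. For $(w,c,m)=(w^0,0,m^0)$ their Hessians at $w_i^0$ also agree, because $g_{i,m_i^0}(w_i^0)=0$. Thus Lemma 3 applies with $f_0=q_0^Tx-v(q_0)$. It gives a matrix that serves all $(w,c,m)$ in a product neighborhood of $(w^0,0,m^0)$.

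Finitely many such neighborhoods cover $\{(w^0,0)\}\times\prod_i\mathcal M_i$. Let $P$ be the direct sum of their matrices. For $q$ near $q_0$, take $w_i(q)$ and $m_i(q)$ from Lemma 4(ii), and let $c_i=q^Tw_i(q)-v(q)\ge0$. Since $v$ is continuous, $c_i\to0$. So these data lie in one of the neighborhoods when $q$ is close enough to $q_0$. The corresponding $g$ agrees with $q^Tx-v(q)$ to first order at every $w_i(q)$, and Lemma 3 finishes the proof. □

**Theorem 1.** *Let $\mathcal Q$ be a compact set of unit vectors. Suppose that, for each $q\in\mathcal Q$, problem (1) has at most $k$ minimizers, all regular.*

*(a) There is a lifting of degree at most $2k$ that is exact on a neighborhood of $\mathcal Q$.*

*(b) Suppose also that one nonzero linear form takes distinct values at the minimizers of each $q\in\mathcal Q$, as is always possible when $\mathcal Q$ is a point. Then the lifting can be chosen with $(k-1)(n+1)+1$ additional variables.*

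**Proof.** For (b), make the linear form the first coordinate. Apply Lemma 5 with $X=S$ at every $q_0\in\mathcal Q$, pass to a finite subcover, and take the direct sum of the matrices. This gives (2) on a neighborhood of $\mathcal Q$. The number of additional variables is $\dim V_k-n-1=(k-1)(n+1)+1$.

For (a), choose the coordinates separately for each $q_0$. All entries of the direct sum have degree at most $2k$, so we may use the space of all such polynomials in place of $V_k$. □

**Remark 1.** Let (1) have degree two and let $k=1$. The space $V_1$ is spanned by $1$, the $x_i$ and $x^Tx$, so $P\succeq0$ is a redundant QMI. After it is added, $q^Tx\ge v(q)$ holds on the lifted set of [1] for $q\in\mathcal Q$. Hence, for every $\mu>0$, the only minimizer of $q^Tx+\mu(\operatorname{tr}(Y)-x^Tx)$ on that set is $(w,ww^T)$, where $w$ solves (1). The penalty of [1] is then exact.

When no linear form separates the minimizers, a discrete label can do so.

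**Theorem 2.** *Let $\mathcal Q$ be a compact set of unit vectors, each with at most $k$ minimizers, all regular. Then there is a lifting with $(k+n-1)(n+2)$ variables in total that is exact on a neighborhood of $\mathcal Q$. If $\mathcal Q$ is the whole unit sphere, its projection is $\operatorname{conv}S$.*

**Proof.** By Lemma 4(iii) and compactness, there is a $\delta>0$ such that distinct minimizers for the same $q\in\mathcal Q$ are at least $\delta$ apart. Cover $S$ by balls of radius $\delta/4$ with centers $a_1,\dots,a_M$. Let $B_c$ be the closed ball with center $a_c$ and a radius $\rho_c\in(\delta/4,\delta/2)$.

We choose the radii so that the minimizers for any $q\in\mathcal Q$ meet at most $n-1$ of the spheres $\partial B_c$. To see that this is possible, fix a set $J$ of $n$ indices. Consider the pairs $(q,(\rho_c)_{c\in J})$ such that $q$ is a unit vector with finitely many minimizers and each sphere indexed by $J$ contains one of them. These pairs form a semialgebraic set with finite fibers over the unit sphere. Its dimension is at most $n-1$, so its projection to $\mathbb R^J$ has measure zero. Almost all radii are therefore suitable.

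Put

$$S_c=(S\cap B_c)\setminus\bigcup_{b<c}\operatorname{int}B_b,\qquad X=\bigcup_{c=1}^M\{c\}\times S_c\subset\mathbb R^{1+n}.$$

The compact sets $S_c$ cover $S$. A point that lies in $l$ of them lies on at least $l-1$ spheres. Each ball contains at most one minimizer for a given $q\in\mathcal Q$. Hence $X$ contains between $1$ and $k'=k+n-1$ points $(c,w)$ with $w$ a minimizer, and their first coordinates are distinct.

The set $X$ lies in $\{1,\dots,M\}\times S$, which is described by adding the equation $\prod_c(s-c)=0$ in a new first coordinate $s$. The roots are simple, so the points $(c,w)$ are regular minimizers for the objective $(0,q)$. Apply Lemma 5 in dimension $n+1$ with $k'$ in place of $k$, and pass to a finite subcover of $\mathcal Q$. The resulting set has $k'(n+2)$ variables, among them $x$. Its projection to the $x$-space contains $S$, and it is exact near $\mathcal Q$.

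If $\mathcal Q$ is the unit sphere, this projection is convex, contains $S$, and satisfies every supporting inequality of $S$. It is therefore $\operatorname{conv}S$. □

## 3. Lower Bounds and Examples

We begin with a standard consequence of duality.

**Lemma 6.** *For every lifting $C$, there is an affine symmetric matrix function $L$, positive semidefinite on $C$, such that each affine function $h\ge0$ on $C$ equals $Z\bullet L$ on $C$ for some $Z\succeq0$.*

**Proof.** The kernel of the defining matrix at a relative interior point of $C$ lies in its kernel at every point of the affine hull of $C$. Remove this common kernel and append a diagonal entry $1$. The new inequality defines $C$ within its affine hull and is strictly feasible. Strong duality with dual attainment gives $Z$. □

For the next theorem, choose coordinates $x=(x',x_n)$ with $q_0^Tx=x_n$. We say that $q_0$ has $k$ *smooth contacts* if the following hold.

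- It has exactly $k$ minimizers, and they are affinely independent.
- Near the $i$th minimizer, $S$ is given by $x_n\ge\varphi_i(x')$, where $\varphi_i$ is $C^\infty$ with positive definite Hessian.

Let $f_i(\nu)=\max_{x'}(\nu^Tx'-\varphi_i(x'))$ be the local Legendre transform, defined for small $\nu\in\mathbb R^{n-1}$. It is smooth and semialgebraic. The *third-order data* at $\nu$ are

$$a_i=\nabla f_i(\nu),\qquad H_i=\nabla^2f_i(\nu),\qquad T_i=\nabla^3f_i(\nu),\qquad i=1,\dots,k.$$

At $\nu=0$, the $a_i$ are the positions of the minimizers, and

$$H_i=\nabla^2\varphi_i(a_i)^{-1},\qquad T_i[\delta]^3=-\nabla^3\varphi_i(a_i)[H_i\delta]^3.\tag{7}$$

So these data correspond homeomorphically to the positions and the quadratic and cubic Taylor terms of the boundary.

**Theorem 3.** *Let $4\le k\le n-2$. There is a closed, nowhere dense semialgebraic set $\mathcal E$ of third-order data, depending only on $n$ and $k$, with the following property. If $q_0$ has $k$ smooth contacts whose data at $\nu=0$ are not in $\mathcal E$, then every lifting that is exact near $q_0$ has*

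$$r\ \ge\ \frac{(k-3)\big((n-k)^2-1\big)}{3(n+k+1)}\tag{8}$$

*additional variables. If $k\le n/2$, this gives $r\ge kn/100$.*

**Proof.** *Step 1: hyperplanes with $k$ contacts.* By affine independence, the set

$$\Sigma=\{\nu:\ f_1(\nu)=\dots=f_k(\nu)\}$$

is near $0$ a smooth semialgebraic manifold of dimension $d=n-k$. For small $\nu\in\Sigma$, the function $h_\nu(x)=x_n-\nu^Tx'+f_1(\nu)$ is nonnegative on $S$. It vanishes at the $k$ points

$$w_i(\nu)=\big(\nabla f_i(\nu),\ \nu^T\nabla f_i(\nu)-f_i(\nu)\big).$$

Let $C$ be exact near $q_0$, and take $L$ from Lemma 6. Then there are points $W_i(\nu)=(w_i(\nu),y_i(\nu))\in C$ and square matrices $\Theta(\nu)$ with

$$h_\nu=\operatorname{tr}\big(\Theta(\nu)^TL\,\Theta(\nu)\big)\quad\text{on } C.$$

Since $h_\nu(w_i(\nu))=0$ and $L\succeq0$ on $C$,

$$L(W_i(\nu))\,\Theta(\nu)=0,\qquad i=1,\dots,k.\tag{9}$$

The maps $y_i$ and $\Theta$ can be chosen semialgebraic, and are then smooth on a dense open subset of $\Sigma$ [20]. A selection of this kind is also used in [9]. Fix $\nu_*$ in that subset, and let $(a_i,H_i,T_i)$ be the data at $\nu_*$.

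*Step 2: an identity between cubic forms.* The tangent space of $\Sigma$ at $\nu_*$ is $\mathcal N=\{\delta:\ a_1^T\delta=\dots=a_k^T\delta\}$. Parametrize $\Sigma$ by

$$\nu(\delta)=\nu_*+\delta+b(\delta)+O(\|\delta\|^3),\qquad\delta\in\mathcal N,$$

with $b$ a vector of quadratic forms. Consider the affine function

$$K_\delta=\operatorname{tr}\big(\Theta(\nu(-\delta))^TL\,\Theta(\nu(\delta))\big)$$

on $\mathbb R^{n+r}$. Because $L$ is symmetric, $K_\delta$ is even in $\delta$. Thus $K_\delta=K_0+\eta_\delta+O(\|\delta\|^4)$, where the coefficients of the affine function $\eta_\delta$ are quadratic forms in $\delta$. Also, $K_0=h_{\nu_*}$ on $C$. By (9), $K_\delta$ vanishes at $W_i(\nu(\delta))$, so

$$h_{\nu_*}\big(w_i(\nu(\delta))\big)+\eta_\delta\big(W_i(\nu(\delta))\big)=O(\|\delta\|^4).\tag{10}$$

With $\Delta=\nu(\delta)-\nu_*$, the first term of (10) is

$$f_i(\nu_*)-f_i(\nu_*+\Delta)+\Delta^T\nabla f_i(\nu_*+\Delta)=\tfrac12\Delta^TH_i\Delta+\tfrac13T_i[\Delta]^3+O(\|\Delta\|^4).$$

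Its cubic part in $\delta$ is $b(\delta)^TH_i\delta+\frac13T_i[\delta]^3$. The linear part of $W_i(\nu(\delta))$ is $(H_i\delta,\ \nu_*^TH_i\delta,\ B_i\delta)$ for some linear map $B_i:\mathcal N\to\mathbb R^r$. Comparing cubic terms in (10) gives

$$T_i[\delta]^3=\alpha(\delta)^TH_i\delta+\beta(\delta)^TB_i\delta,\qquad\delta\in\mathcal N,\quad i=1,\dots,k.\tag{11}$$

Here $\alpha$ and $\beta$ are vectors of $n-1$ and $r$ quadratic forms on $\mathcal N$. They do not depend on $i$.

*Step 3: counting parameters.* Let $\mathcal E_r$ be the semialgebraic set of data, with affinely independent $a_i$, for which (11) has a solution $(\alpha,\beta,B_1,\dots,B_k)$. Fix the $a_i$ and $H_i$. As the $T_i$ vary, the left sides of (11) fill a linear space of dimension $k\binom{d+2}{3}$. The right sides depend polynomially on

$$(n-1+r)\binom{d+1}{2}+kdr$$

parameters. Since $n-1=d+k-1$, the second number is smaller than the first exactly when

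$$3r(d+1+2k)<(k-3)(d^2-1),$$

that is, when (8) fails. For such $r$, the set $\mathcal E_r$ has measure zero by Fubini's theorem. Being semialgebraic, it has nowhere dense closure. Let $\mathcal E$ be the union of these finitely many closures.

If $C$ violates (8), then Step 2 puts the data at $\nu_*$ in $\mathcal E$. Letting $\nu_*\to0$ puts the data at $0$ in $\mathcal E$, contrary to the assumption.

Finally, if $4\le k\le n/2$, then $k-3\ge k/4$, $(n-k)^2-1\ge15n^2/64$ and $n+k+1\le13n/8$. Hence the right side of (8) exceeds $kn/100$. □

The ratio of the upper bound in Theorem 1(b) to the lower bound (8) tends to $3$ when $k\to\infty$ and $k/n\to0$.

**Example 1.** Take affinely independent $a_1,\dots,a_k\in\mathbb R^{n-1}$ whose first coordinates differ pairwise by more than $3$. Put

$$g_i(x)=\|x-(a_i,1)\|^4-1+\pi_i(x'-a_i),\qquad S=\{x:\ -g_1(x)\cdots g_k(x)\ge0\},$$

where each $\pi_i$ has only quadratic and cubic terms, with small coefficients. The sets $\{g_i\le0\}$ are small smooth perturbations of unit balls. They are disjoint, convex and positively curved, and $S$ is their union. Every nonzero objective therefore has at most $k$ minimizers. They are regular and are separated by $x_1$.

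The objective $x_n$ has $k$ smooth contacts, with

$$\varphi_i(a_i+t)=\tfrac12\|t\|^2+\tfrac14\pi_i(t)+O(\|t\|^4).$$

By (7), the third-order data fill an open set as the $a_i$ and $\pi_i$ vary. So they avoid $\mathcal E$ for an open dense set of choices.

**Corollary 1.** *(a) Let $4\le k\le n/2$. For generic choices in Example 1, the least number of additional variables in a semidefinite representation of $\operatorname{conv}S$ lies between $kn/100$ and $kn$.*

*(b) Consider all sets (1) on which every nonzero linear objective has at most $n$ minimizers, all regular. In the worst case over this class, the least number of additional variables needed to represent $\operatorname{conv}S$ lies between $(1/27-o(1))n^2$ and $(2+o(1))n^2$.*

**Proof.** A lifting projects onto $\operatorname{conv}S$ if and only if it is exact for all objectives. Part (a) follows from Theorems 1(b) and 3. In (b), the upper bound is Theorem 2 with $k=n$. The lower bound is (8) for Example 1 with $k=\lfloor n/3\rfloor$. □

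Thus the order $kn$ of the disjunctive formulation cannot be improved in this range, even with matrices of unlimited size. We now turn to the degree.

**Example 2.** Let $S\subset\mathbb R^3$ be the union of the disjoint unit balls with centers $c_0=(0,1,0)$ and $c_i=(3i,0,0)$, $i=1,\dots,k$. It is given by $-\prod_{i=0}^k(\|x-c_i\|^2-1)\ge0$. The objective $q_0=(0,1,0)$ has exactly the $k$ minimizers $(3i,-1,0)$, and they are regular.

**Theorem 4.** *In Example 2, no lifting of degree at most $2k-1$ is exact on a neighborhood of $q_0$.*

**Proof.** Suppose that one exists. Take $L$ from Lemma 6 and put $P(x)=L(x,y(x))$. Then $P$ has degree less than $2k$ and is positive semidefinite on $S$.

For each real $t$, the line $\ell_t=\{(s,-\cos t,-\sin t):s\in\mathbb R\}$ is tangent to the balls $1,\dots,k$ at the points $w_i(t)=(3i,-\cos t,-\sin t)$. The matrix $\sum_iP(w_i(t))$ is rational in $\tan(t/2)$. Hence, except at finitely many angles, so is the orthogonal projector $\Pi_t$ onto its kernel. Put $g_t=\Pi_t\bullet P$.

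The polynomial $g_t$ is nonnegative on $S$ and vanishes at each $w_i(t)$. Its derivatives tangent to the spheres vanish there too. So its restriction to $\ell_t$ has $k$ double zeros, and is identically zero.

For $t$ near $\pi$, the line $\ell_t$ crosses the interior of the ball with center $c_0$. On that segment, $g_t$ attains an interior minimum. Thus $\nabla g_t$ vanishes on a segment of $\ell_t$, and hence on all of $\ell_t$. In particular, $\nabla g_t(w_1(t))=0$ for $t$ near $\pi$. By rationality, this holds at all but finitely many angles.

Choose such an angle $t$ near $0$. The function $h_t=1+x_2\cos t+x_3\sin t$ has minimum zero on $S$, attained at the $w_i(t)$. By exactness, $h_t=Z\bullet P$ on $S$ with $Z\succeq0$. Then $P(w_i(t))Z=0$ for all $i$, so $Z\preceq c\,\Pi_t$ for some $c>0$. Therefore $h_t\le c\,g_t$ on $S$. Along the inward normal at $w_1(t)$, the left side grows linearly and the right side at most quadratically. This is a contradiction. □

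**Remark 2.** Both examples are feasible sets of a QMI in the same variables $x$. Indeed, let $S=\{g\ge0\}$ be compact. Use Lemma 1 with $j=1$, parametrized so that $\phi_z=x-z$. Then

$$\kappa_z[g]+\rho(1+\|z\|^2)^D\|x-z\|^2=g+(x-z)^*\big(\rho(1+\|z\|^2)^DI-R_z[g]\big)(x-z).$$

The coefficient matrix of $(1+\|z\|^2)^D$ in the monomials of degree at most $D$ is positive definite. So, for large $D$ and then large $\rho$, the right side is a Hermitian sum of squares in $z$ for every $x\in S$. The real part of its coefficient matrix is thus positive semidefinite on $S$, and the left side shows that it is quadratic in $x$. Conversely, if this matrix is positive semidefinite at $x$, then setting $z=x$ gives $g(x)\ge0$.

## 4. Conclusions

For compact problems with regular minimizers, the number and the degree of the additional variables needed for exactness can be bounded in terms of the dimension and the number of minimizers alone. The quadratic lifting of [1], strengthened by a redundant QMI, handles one minimizer. For $k$ minimizers, degree $2k$ is sufficient and in general necessary. Near a given objective, order $kn$ variables are sufficient, and they are necessary at generic smooth contacts when $4\le k\le n/2$.

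Three questions remain open. The parameter count gives no lower bound for $k=2$ or $k=3$. For small $k$, we do not know whether Theorem 2 holds with $O(kn)$ variables. Finally, bounds on the matrix size would be needed before the construction could be used numerically.

## References

1. Liu, W.; Yang, L.; Yu, B. A lifting-penalty method for quadratic programming with a quadratic matrix inequality constraint. *Mathematics* **2020**, *8*, 153.
2. Kheirandishfard, M.; Zohrizadeh, F.; Madani, R. Convex relaxation of bilinear matrix inequalities Part I: Theoretical results. arXiv:1809.09814, **2018**.
3. Burer, S.; Ye, Y. Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs. *Math. Program.* **2020**, *181*, 1–17.
4. Cifuentes, D.; Harris, C.; Sturmfels, B. The geometry of SDP-exactness in quadratic optimization. *Math. Program.* **2020**, *182*, 399–428.
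5. Nie, J. Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program.* **2014**, *146*, 97–121.
6. Helton, J.W.; Nie, J. Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. *SIAM J. Optim.* **2009**, *20*, 759–791.
7. Kriel, T.-L.; Schweighofer, M. On the exactness of Lasserre relaxations and pure states over real closed fields. *Found. Comput. Math.* **2019**, *19*, 1223–1263.
8. Scheiderer, C. Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121, **2025**.
9. Scheiderer, C. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* **2018**, *2*, 26–44.
10. Kummer, M.; Netzer, T. The generalized Lax conjecture for strictly hyperbolic polynomials. arXiv:2609.24542, **2026**.
11. Fawzi, H.; Gouveia, J.; Parrilo, P.A.; Saunderson, J.; Thomas, R.R. Lifting for simplicity: Concise descriptions of convex sets. *SIAM Rev.* **2022**, *64*, 866–918.
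12. Averkov, G. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* **2019**, *3*, 128–151.
13. Balas, E. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Appl. Math.* **1998**, *89*, 3–44.
14. Conforti, M.; Di Summa, M.; Faenza, Y. Balas formulation for the union of polytopes is optimal. *Math. Program.* **2020**, *180*, 311–326.
15. Sun, D. The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications. *Math. Oper. Res.* **2006**, *31*, 761–776.
16. Quillen, D.G. On the representation of Hermitian forms as sums of squares. *Invent. Math.* **1968**, *5*, 237–242.
17. Catlin, D.W.; D'Angelo, J.P. Positivity conditions for bihomogeneous polynomials. *Math. Res. Lett.* **1997**, *4*, 555–567.
18. Fang, K.; Fawzi, H. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.* **2021**, *190*, 331–360.
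19. Bonnans, J.F.; Shapiro, A. *Perturbation Analysis of Optimization Problems*; Springer: New York, NY, USA, 2000.
20. Bochnak, J.; Coste, M.; Roy, M.-F. *Real Algebraic Geometry*; Springer: Berlin, Germany, 1998.
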